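\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\M}{\mathfrak M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lap}{\lessapprox}
\newcommand{\gap}{\gtrapprox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\title{How Many More Samples Does a Convolutional Network Need\\ When Its Activation Is ReLU?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
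\maketitle

\begin{abstract}
Du et al.\ proved estimation rates for linear convolutional networks that do not depend on the size of the weights and, in many regimes, match the number of parameters. They asked what happens with ReLU activation. We show that parameter counting then fails, even for one filter and standard Gaussian inputs, and we determine what replaces it. Let $m$ be the filter size, $r$ the number of output weights, $J$ the ratio of the filter's width to the stride, and $\sigma$ the noise level. If the filter is applied at $2+\log J$ or more positions in each direction, then
\[
\widetilde\Theta\big(mJ+(m+r)/\epsilon^2\big)
\]
samples are necessary and sufficient for prediction error $\epsilon\sigma$, where $\epsilon\le1$. At stride one, the new term $mJ$ is $m^2$ for sequences and $p^3$ for a $p\times p$ image filter. A polylogarithmic factor below this sample size, the minimax risk can be superpolynomially larger than the noise. The barrier persists when the output weights are known and the signal-to-noise ratio is at most one. The matching upper bound rests on a multiscale decomposition of the difference of two networks and on a covering number estimate in high moments.
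\end{abstract}

\section{Introduction}

Weight sharing gives a convolutional neural network (CNN) few parameters, and one expects it to need correspondingly few samples. Du, Wang, Zhai, Balakrishnan, Salakhutdinov and Singh \cite{du} made this precise for linear activation. For an input of length $d$, a filter of size $m$, stride $s$ and unknown output weights, they bounded the prediction error by
\begin{equation}\label{eq:du}
\widetilde O\Big(\sigma\sqrt{\min\{d,\;m+(d/s)(m/s)\}/n}\Big).
\end{equation}
This bound is scale-free: the weights may be arbitrarily large. It also applies as soon as the sample size $n$ exceeds the minimum in \eqref{eq:du} by logarithmic factors. Their paper closes by asking for sharp bounds with a nonlinear activation such as ReLU.

We find how far these guarantees extend. For Gaussian inputs the scale-free parametric rate survives, but it starts at a sample size that can be the square of the number of parameters.

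\medskip\noindent{\bf Our Contributions:} Let $r$ be the number of positions of the filter, and let $J$ be its width divided by the stride. For sequences, $J=m/s$.
\begin{enumerate}
\item We prove that the minimax risk of a one-filter ReLU network is at least of order
$\frac{\sigma}{J}\big(\frac{mJ}{300kn}\big)^k$
whenever the filter has more than $k$ positions along an axis and $300kn\le mJ$ (Theorem~\ref{thm:lower}). For $s=1$ and $d=2m$, error $\sigma$ takes $O(m)$ samples with linear activation and $\Omega(m^2/\log m)$ samples with ReLU.
\item We show that large signals are not the cause. Below $mJ$ samples, up to logarithms, no estimator improves on the zero predictor by more than a polylogarithmic factor in the worst case, even over networks whose $L^2$ norm is at most $\sigma$ (Theorem~\ref{thm:bounded}).
\item We prove that the lower bound is tight. Once $n$ exceeds $mJ+r$ by logarithmic factors, the risk is $\widetilde O(\sigma\sqrt{(m+r)/n})$, with no condition on the weights (Theorem~\ref{thm:upper}). All three results hold for sequences, images and arrays of any fixed dimension.
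\end{enumerate}

The hard example is simple. If the filter varies slowly, then $k+1$ adjacent neurons are all on or all off, except on a wedge of probability about $k/J$. Let the output weights compute a $k$th difference. Outside the wedge the network acts linearly and is almost blind to low-frequency changes of the filter. Inside the wedge these changes matter. They span $\Omega(m)$ dimensions, and each sample in the wedge supplies one equation, so about $mJ/k$ samples are needed.

\subsection{Comparison with existing work}

The closest result is due to Cao and Gu \cite{cao}. For non-overlapping patches ($J=1$) and Gaussian inputs, they attain the rate $\widetilde O(\sqrt{(m+r)/n})$ for ReLU and other activations, with constants that depend on the true weights. Goel, Klivans and Meka \cite{gkm} allow overlaps with average pooling. Du and Goel \cite{dugoel} allow unknown output weights when $J<2$. These papers give efficient algorithms, which we do not. The effect found here needs both large overlap and cancellation among the output weights, so it lies outside their settings. The minimax lower bound of \cite{du}, for linear activation, counts parameters. We know of no earlier lower bound for the ReLU model that is superlinear in the number of parameters.

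\subsection{Other related work}

Norm-based bounds for CNNs \cite{vardi} and the restricted isometry property of \cite{gk} depend on the size of the weights. In general a ReLU network can be small as a function while its weights are large \cite{berner}. Bernstein and sampling inequalities for prescribed, separated neurons appear in \cite{lmx1,lmx2}. Our neurons are unknown and their dimension grows. For linear models, it is well known that pointwise concentration of the functions, as well as dimension, governs the stability of least squares \cite{cdl}.

We borrow several techniques. Splitting off the linear part and studying moment tensors is standard; see \cite{chen}. Our multiscale decomposition is in the spirit of diffusion wavelets \cite{cm}. The use of Maurey's lemma, and of different covers for different heights, comes from work on restricted isometries \cite{rv,hr}. Our estimator combines the small-ball method \cite{mendelson}, minimum-distance estimation \cite{yatracos} and medians of means \cite{lm}.

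\section{Preliminaries}

\subsection{Problem setup}

Fix the dimension $D$ of the input array. We group the input into blocks of $S$ coordinates so that one stride moves the filter by one block. A filter is a map $w:\Z^D\to\R^S$ supported on $\{0,\dots,J-1\}^D$, and $w_\ell=w(\cdot-\ell)$ denotes its shift. The network is
\begin{equation}\label{eq:model}
F(x;w,a)=\sum_{\ell\in\{0,\dots,r_0-1\}^D}a_\ell\max\{\ip{w_\ell}{x},0\}.
\end{equation}
The filter has $m=SJ^D$ entries, there are $r=r_0^D$ output weights, and the input has $d=S(r_0+J-1)^D$ coordinates. Let $\cF$ be the class of all such functions, with $w$ and $a$ unrestricted.

For $D=1$ and $S=s$, this is the weighted pooling model of \cite{du} with a ReLU after the convolution. A $p\times p$ filter with stride $s$ on a one-channel image has $D=2$, $S=s^2$ and $J=p/s$.

\subsection{Assumptions and minimax analysis}

We observe $n$ independent pairs $(x^i,Y^i)$ with $Y^i=f(x^i)+\xi_i$ and $f\in\cF$. We assume:
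\begin{enumerate}
\item[(A1)] The noise $\xi_i$ is $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and is independent of $x^i$.
\item[(A2)] The input $x^i$ is $\mathcal N(0,I_d)$.
\end{enumerate}
We write $\|\cdot\|_p$ for the $L^p$ norm under the input law, $\|\cdot\|$ for Euclidean norms, and $|t|$ for the maximum norm of $t\in\Z^D$. For $0<\delta\le1/2$, the minimax risk is
\[
\M_\delta(n)=\inf\Big\{\epsilon:\ \text{some estimator $\hat f$ has }\sup_{f\in\cF}\Pr\big(\|\hat f-f\|_2>\epsilon\big)\le\delta\Big\}.
\]
The estimator need not take values in $\cF$. A quantile is needed because the worst-case expected error is always infinite: with probability $2^{-n}$, a given neuron is off on every sample.

Constants $c,C>0$, and those implicit in $\lesssim$, depend only on $D$. They may change from line to line.

\section{Main results}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
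If $n\ge C(mJ+r)\log^C(2dn/\delta)$, then
\[
\M_\delta(n)\le C\sigma\sqrt{\frac{m+r}{n}}\,\log^C(2dn/\delta).
\]
\end{theorem}

\noindent\textbf{Remarks}:
\begin{enumerate}
\item The estimator returns a network in $\cF$. It uses $\sigma$ and the input law, but no information about the weights.
\item The proof needs only that the noise is centered, independent of the input, and of variance at most $\sigma^2$.
\end{enumerate}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
(a) For all $n$, $\M_{1/2}(n)\ge c\sigma\sqrt{(m+r)/n}$. If $n<\max\{m,r\}$, then $\M_{1/2}(n)=\infty$.

(b) For every integer $1\le k<r_0$ with $300kn\le mJ$,
\[
\M_{1/2}(n)\ge\frac{c\sigma}{J}\Big(\frac{mJ}{300kn}\Big)^{k}.
\]
\end{theorem}

\begin{theorem}\label{thm:bounded}
Let $B\ge\sigma$ and $L=\log(2dB/\sigma)$. Suppose that $\min\{r_0,J\}\ge CL$ and $n\le mJ/(CL^C)$. There is a finite family of networks, all with the same output weights and with $\|f\|_2\le B$, such that every estimator has $\|\hat f-f\|_2\ge B/(CL^C)$ with probability at least $1/2$ for some $f$ in the family.
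\end{theorem}

\begin{corollary}\label{cor}
Let $r_0\ge2+\log J$ and $0<\epsilon\le1$. The least $n$ with $\M_{1/4}(n)\le\epsilon\sigma$ lies between
\[
c\Big(\frac{mJ}{\log(2J)}+\frac{m+r}{\epsilon^2}\Big)
\qquad\text{and}\qquad
C\Big(mJ+\frac{m+r}{\epsilon^2}\Big)\log^C(2d/\epsilon).
\]
\end{corollary}
\begin{proof}
Take $k=\lfloor\log J\rfloor+1$, so that $e^k\ge J$. The bound in Theorem~\ref{thm:lower}(b) exceeds $\sigma$ when $n\le cmJ/k$ and $c$ is small. The rest follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}(a).
\end{proof}

\noindent\textbf{Remarks}:
\begin{enumerate}
\item For sequences at constant accuracy, Corollary~\ref{cor} gives $\widetilde\Theta((m^2+d)/s)$, whereas the number of parameters is $\Theta(m+d/s)$.
\item The transition is abrupt. For $n\le cmJ$ and $r_0\ge2$, optimizing over $k$ gives a risk of at least $c\sigma J^{-1}\exp(c\min\{r_0,mJ/n\})$.
\item Three positions already defeat parameter counting. For $D=s=1$ and $d=m+2$, the choice $k=2$ shows that error $\sigma$ needs $\Omega(m^{3/2})$ samples.
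\end{enumerate}

\section{Proofs of upper bounds}

The central object is the set of normalized differences
\[
\cG=\{g=f-f':\ f,f'\in\cF,\ \|g\|_2\le1\}.
\]
A function in $\cG$ may carry its mass on a peak of height $H$ and probability about $H^{-2}$. Estimating such peaks costs about $H^2$ times the logarithm of the number of possible peaks. We show that this logarithm is about $mJ/H^2$ at most, so every height costs at most about $mJ$ samples. The proof has three parts: a decomposition of $g$, the covering bound it implies, and an estimator that halves its error in each round.

Throughout, $L$ is a number at least $C_0+\log d$, where $C_0$ is a large constant. In this section $L=C_0+\log(dn/\delta)$. We write $X\lap X'$ for $X\le L^CX'$, and set $V=J^D$ and $q=10L$. When convenient, we extend $x$ to all of $\Z^D$ by independent standard Gaussians.

\subsection{Differences of networks and their Hermite expansion}

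Put $N_v[\beta]=\sum_\ell\beta_\ell|\ip{v_\ell}{x}|$ and $\dist(v,v')=\min\|v\pm v'\|$. For unit vectors, $|\ip{v}{v'}|=1-\dist(v,v')^2/2$. Since $\max\{z,0\}=(z+|z|)/2$, each $g\in\cF-\cF$ has the form
\begin{equation}\label{eq:normal}
g=\ip{\theta}{x}+\bar g,\qquad \bar g=N_w[\alpha]-N_{w'}[\alpha'],\qquad\|w\|=\|w'\|=1.
\end{equation}
The two parts are odd and even, so $\|\theta\|^2+\|\bar g\|_2^2=\|g\|_2^2$. We replace $w'$ by one of the filters $\pm w'_t$, $|t|<J$, and re-index $\alpha'$, so that
\[
\rho:=\|w-w'\|=\min_t\dist(w,w'_t).
\]

Distinct shifts are separated. For $t\ne0$ and $p=\lceil J/|t|\rceil$ we have $w\perp w_{pt}$, hence $\sqrt2\le p\dist(w,w_t)$. Also $\dist(w,w_t)\le\dist(w,w'_t)+\rho\le2\dist(w,w'_t)$. The same holds with $w$ and $w'$ exchanged. Thus, for $v,v'\in\{w,w'\}$ and $t\ne0$,
\begin{equation}\label{eq:sep}
\dist(v,v_t)\ge\tfrac1{\sqrt2}\min\{|t|/J,1\},\qquad \dist(v,v'_t)\ge\tfrac13\min\{|t|/J,1\}.
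\end{equation}
Moreover $v\perp v'_t$ when $|t|\ge2J$.

For $h=\sum_j\beta_j|\ip{v^j}{x}|$ with unit vectors $v^j$, let $T_k(h)=\sum_j\beta_j(v^j)^{\otimes k}$. Standard Gaussians with correlation $z$ satisfy $\E|Z||Z'|=\frac2\pi(\sqrt{1-z^2}+z\arcsin z)$. Expanding in powers of $z$ gives
\[
\|h\|_2^2=\sum_{k\text{ even}}\mu_k\|T_k(h)\|^2,\qquad\mu_k\asymp(k+1)^{-5/2}.
\]
So for even $k$ the tensor $T_k(h)$ depends only on the function $h$. By averaging, each interval $[K,2K]$ with $K\ge2$ contains an even $k$ such that
\begin{equation}\label{eq:good}
\|T_k(\bar g)\|^2\lesssim k^{3/2}\|g\|_2^2.
\end{equation}
At degree about $J^2L$, the tensors of different shifts are nearly orthogonal. This gives the following lemma, proved in the appendix.

\begin{lemma}\label{lem:top}
$\|\alpha-\alpha'\|+\min\{1,J\rho\}\|\alpha'\|\lap J^{3/2}\|g\|_2$.
\end{lemma}

\subsection{A multiscale decomposition}

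The factor $J^{3/2}$ is too large for our purpose. We reduce it to $J^{1/2}$ by pairing nearby neurons. Let $\cO=\{\pm w_t,\pm w'_t:|t|<J\}$. A function has \emph{cost} at most $A$ if it is a finite sum
\begin{equation}\label{eq:cost}
\sum_e\big(N_{v^e}[\beta^e]-N_{\tilde v^e}[\beta^e]\big),\qquad\sum_e\|\beta^e\|\,\|v^e-\tilde v^e\|\le A,
\end{equation}
with $v^e\in\cO$ and $\tilde v^e\in\cO\cup\{0\}$.

\begin{proposition}\label{prop:cost}
For every $g\in\cG$, the function $\bar g$ has cost $\lap\sqrt J$. The sequences $\beta^e$ can be supported within distance $5J$ of $\{0,\dots,r_0-1\}^D$.
\end{proposition}

For $v\in\{w,w'\}$ and even $k\ge2$, let $P^v_k$ be convolution with the probability vector
\[
p_k(t)=\ip{v}{v_t}^k/\Sigma_k^v,\qquad\Sigma_k^v=\sum_t\ip{v}{v_t}^k\ge1.
\]
These operators commute and are contractions on $\ell_2(\Z^D)$.

\begin{lemma}\label{lem:telescope}
Let $k_0<\dots<k_M$ be positive even integers with $M\lesssim L$, $k_j\lap k_{j-1}$ and $k_M\gap J^2$. Suppose that $\|\beta\|\lap J^{3/2}$ and $\|P^v_{k_j}\beta\|\lap\sqrt{Jk_j}$ for all $j$. Then there is $\tilde\beta$ with $\|\tilde\beta\|\le\|P^v_{k_0}\beta\|$ such that $N_v[\beta-\tilde\beta]$ has cost $\lap\sqrt J$, with all $\tilde v^e\in\cO$.
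\end{lemma}
\begin{proof}
There are $O(V)$ nonzero terms $p_k(t)$, and $p_k(t)\le e^{-k\dist(v,v_t)^2/2}$. Splitting at distance $2\sqrt{L/k}$ gives $\sum_tp_k(t)\dist(v,v_t)\lesssim\sqrt{L/k}$. Since $N_{v_t}=N_{-v_t}$, for any $\gamma$ the function
\[
N_v[\gamma-P^v_k\gamma]=\sum_tp_k(t)\big(N_v[\gamma]-N_{v_t}[\gamma]\big)
\]
has cost $\lesssim\sqrt{L/k}\,\|\gamma\|$. Write $P_j=P^v_{k_j}$, let $P_{M+1}$ and $P_{M+2}$ be the identity, and set $\tilde\beta=P_0P_1\beta$. Then
\[
\beta-\tilde\beta=\sum_{j=1}^{M+1}(P_{j+1}-P_{j-1})P_j\beta.
\]
The $j$th term costs $\lesssim\sqrt{L/k_{j-1}}\,\|P_j\beta\|\lap\sqrt J$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Choose one degree satisfying \eqref{eq:good} for each $K=16L\cdot4^j$, $0\le j\le\lceil\log_2J\rceil$. Each chosen $k$ has $k\lap J^2$, so $\|T_k(\bar g)\|\lap\sqrt{Jk}$. Call it \emph{fine} if $k\rho^2\ge16L$ and \emph{coarse} if $k\rho^2\le1/L$.

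Define $(Q_k^vh)_\ell=\ip{T_k(h)}{v_\ell^{\otimes k}}/\Sigma_k^v$, so that $Q^v_kN_v[\beta]=P^v_k\beta$. The Gram matrix of the tensors $v_\ell^{\otimes k}$ has nonnegative entries and row sums $\Sigma^v_k$, so its norm is at most $\Sigma^v_k$. Hence
\begin{equation}\label{eq:Q}
\|Q^v_k\bar g\|\le\|T_k(\bar g)\|\lap\sqrt{Jk}.
\end{equation}

\emph{Step 1: removing the second filter.} We find $\tilde\alpha$ such that $\rho\|\tilde\alpha\|\lap\sqrt J$ and $N_{w'}[\alpha'-\tilde\alpha]$ has cost $\lap\sqrt J$. If there is no fine degree, then $\rho<1/J$, and $\tilde\alpha=\alpha'$ works by Lemma~\ref{lem:top}. Otherwise $\rho\gtrsim1/J$, so $\|\alpha\|,\|\alpha'\|\lap J^{3/2}$. For fine $k$ we have $|\ip{w}{w'_t}|^k\le e^{-8L}$ for all $t$, and only $O(V)$ of these terms are nonzero. The cross terms in \eqref{eq:Q} therefore have norm $\lap1$, and
\begin{equation}\label{eq:fine}
\|P_k^w\alpha\|+\|P_k^{w'}\alpha'\|\lap\sqrt{Jk}\qquad(k\text{ fine}).
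\end{equation}
The smallest fine degree is $\lesssim L/\rho^2$. Lemma~\ref{lem:telescope}, applied to $w'$, $\alpha'$ and the fine degrees, gives $\tilde\alpha$.

In both cases $\beta=\alpha-\tilde\alpha$ satisfies $\|\beta\|\lap J^{3/2}$, and
\[
\bar g=N_w[\beta]+h,\qquad h=\big(N_w[\tilde\alpha]-N_{w'}[\tilde\alpha]\big)-N_{w'}[\alpha'-\tilde\alpha].
\]
Here $h$ has cost $\lap\sqrt J$, with all $\tilde v^e\in\cO$.

\emph{Step 2: $\|P^w_k\beta\|\lap\sqrt{Jk}$ for fine and for coarse $k$.} For fine $k$, use \eqref{eq:fine} and $\|\tilde\alpha\|\lap\sqrt J/\rho\le\sqrt{Jk}$.

Let $k$ be coarse, and put $\varphi(z)=(1-z^2/2)^k$ on $[0,\sqrt2]$. Then
\begin{equation}\label{eq:phi}
|\varphi'|\le8\sqrt{kL}\,(\varphi+1/V).
\end{equation}
Indeed, $|\varphi'(z)|\le2kz\varphi(z)$ for $z\le4\sqrt{L/k}\le1$. For larger $z$, $|\varphi'(z)|\le kze^{-kz^2/4}\le4\sqrt{kL}e^{-4L}$.

Each $v\in\cO$ is within $\rho\le(kL)^{-1/2}$ of a signed shift of $w$. By \eqref{eq:phi}, $\log(\varphi+1/V)$ changes by at most $8$ over such a distance. Summing over the $O(V)$ relevant $t$ gives $\sum_t\ip{w_t}{v}^k\lesssim\Sigma_k^w$. For $v,\tilde v\in\cO$, \eqref{eq:phi} and the monotonicity of $\varphi$ give
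\[
\big|\ip{w_t}{v}^k-\ip{w_t}{\tilde v}^k\big|\le8\sqrt{kL}\,\|v-\tilde v\|\big(\ip{w_t}{v}^k+\ip{w_t}{\tilde v}^k+1/V\big).
\]
The left side is nonzero for $O(V)$ values of $t$, so its sum is $\lesssim\sqrt{kL}\,\|v-\tilde v\|\Sigma^w_k$. Young's convolution inequality, applied to each term of $h$, yields $\|Q^w_kh\|\lap\sqrt{Jk}$. Now use \eqref{eq:Q} and $P^w_k\beta=Q^w_k\bar g-Q^w_kh$.

\emph{Step 3: conclusion.} The degrees that are neither fine nor coarse lie in an interval whose endpoints have ratio $16L^2$. Omit them and apply Lemma~\ref{lem:telescope} to $w$ and $\beta$. The smallest remaining degree is $\lap1$, so $\|\tilde\beta\|\lap\sqrt J$. If no degree remains, then $J\lap1$ and we take $\tilde\beta=\beta$. Finally, $N_w[\tilde\beta]$ is one term of \eqref{eq:cost} with $\tilde v^e=0$. The re-indexing of $\alpha'$ moves supports by less than $J$, and each use of Lemma~\ref{lem:telescope} enlarges them by less than $2J$.
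\end{proof}

\subsection{Covering number upper bounds}

An \emph{$(h,\Gamma)$-cover} of a class is a set of log-cardinality $\lap\Gamma$ that approximates each member to within $\lap h$ in $L^q$. Doubling the radius, we can put its points inside the class. We use three known facts.
\begin{itemize}
\item \emph{Maurey's lemma} \cite{pisier}. A point in the convex hull of functions of $L^q$ norm at most $A$ is within $CA\sqrt{q/k}$, in $L^q$, of an average of $k$ of them.
\item \emph{Rosenthal's inequality} \cite{jsz}. Independent centered variables satisfy
$\|\sum e_b\|_q\le Cq[(\sum\|e_b\|_2^2)^{1/2}+(\sum\|e_b\|_q^q)^{1/q}]$.
\item \emph{The Gaussian Brascamp--Lieb inequality} \cite[Theorem 1(i)]{cdp}. Let $(\gamma_\ell)$ be centered jointly Gaussian vectors whose joint covariance is at most $p$ times its block diagonal, in the semidefinite order. Then $\E\prod f_\ell(\gamma_\ell)\le\prod(\E f_\ell(\gamma_\ell)^p)^{1/p}$ for all $f_\ell\ge0$.
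\end{itemize}

Let $I=\{0,\dots,5J-1\}^D$. Let $\cA$ consist of the functions $N_v[\beta]-N_{\tilde v}[\beta]$, where $\beta$ is supported on $I$, the filters $v,\tilde v$ are supported on $[-2J,3J)^D$, $\|\tilde v\|\le\|v\|=1$, and $\|\beta\|\|v-\tilde v\|\le1$.

\begin{lemma}\label{lem:atoms}
For $h\ge e^{-2L}$, the class $\conv\cA$ has an $(h,m/h^2)$-cover. For $h^2\ge V$ the cover can be $\{0\}$.
\end{lemma}
\begin{proof}
We first cover $\cA$. Write $\tilde v=v+\lambda u$ with $\|u\|=1$ and $0<\lambda\le2$. After rescaling $\beta$, a member of $\cA$ is $\sum_{\ell\in I}\beta_\ell\chi(\zeta_\ell)$, where
\[
\|\beta\|\le1,\qquad\zeta_\ell=(\ip{v_\ell}{x},\ip{u_\ell}{x}),\qquad\chi(z,y)=\frac{|z|-|z+\lambda y|}{\lambda}.
\]
As $|\chi|\le|y|$ and $\sum|\beta_\ell|\lesssim\sqrt V$, its $L^q$ norm is $\lap\sqrt V$. This settles the case $h^2\ge V$.

Let $h^2<V$ and $\eta=e^{-q^2}$. If $\lambda<\eta$, replace $\lambda$ by $\eta$. This changes $\chi$ only when $|z|\le\eta|y|$, an event of probability at most $2\sqrt\eta$. By H\"older's inequality the total $L^q$ error is $\lap\sqrt V\eta^{1/(4q)}\le h$. So assume $\lambda\ge\eta$. Then $\chi$ is $O(1/\eta)$-Lipschitz in $(z,y)$, and $|\partial_\lambda\chi|\le2|y|/\eta$.

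\emph{Step 1: choosing frequencies.} Identify the relevant blocks $[-2J,8J)^D$ with $(\Z/10J\Z)^D$. The shifts by $\ell\in I$ agree with cyclic shifts. Each pair $\pm\omega$ of frequencies gives a real shift-invariant subspace of dimension at most $2S$. Let $M_\omega$ be the $2\times2$ Gram matrix of the projections of $v,u$ onto it. For a set $\Omega$ of pairs, put
\[
M=\eta^4I_2+\sum_{\pm\omega\notin\Omega}M_\omega.
\]
If $h<1$, let $\Omega$ contain all pairs. Otherwise put $\vartheta=h^2/V$ and start from $\Omega=\emptyset$. While some pair outside $\Omega$ violates $M_\omega\preceq\vartheta M$, add it to $\Omega$ and update $M$. Each step multiplies $\det M$ by at most $1-\vartheta$, and $\det M$ stays in $[\eta^8,4]$. In either case $|\Omega|\lap V/h^2$.

\emph{Step 2: averaging out the other frequencies.} Split $\zeta_\ell=\zeta_\ell^\Omega+\zeta^\perp_\ell$ according to $\Omega$. The two processes are independent. Let $\bar\chi(\zeta)=\E\chi(\zeta+\gamma)$ with $\gamma\sim\mathcal N(0,M)$. We claim that
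\begin{equation}\label{eq:average}
\Big\|\sum_\ell\beta_\ell\big(\chi(\zeta_\ell)-\bar\chi(\zeta_\ell^\Omega)\big)\Big\|_q\lap h.
\end{equation}
For $h<1$, each difference is $O(\eta)$. For $h\ge1$, add independent $\mathcal N(0,\eta^4I_2)$ noise to each $\zeta^\perp_\ell$, obtaining $\gamma_\ell\sim\mathcal N(0,M)$. This changes the sum by $\lap\eta\sqrt V$ in $L^q$.

Take any $y_\ell\in\R^2$ and put $\hat y(\omega)=\sum_\ell y_\ell e^{-\mathrm i\omega\cdot\ell}$. Let $\hat v,\hat u$ be the unitary Fourier transforms of $v,u$. Parseval's identity, with $\hat y$ split into real and imaginary parts, gives
\[
\operatorname{Var}\sum_\ell y_\ell^\top\zeta^\perp_\ell
=\sum_{\omega:\,\pm\omega\notin\Omega}\|\hat y_1(\omega)\hat v(\omega)+\hat y_2(\omega)\hat u(\omega)\|^2
\le2\vartheta\sum_\omega\hat y(\omega)^*M\hat y(\omega)
=2\cdot10^Dh^2\sum_\ell y_\ell^\top My_\ell.
\]
So the Brascamp--Lieb inequality applies to $(\gamma_\ell)$ with $p=1+2\cdot10^Dh^2$.

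Condition on $\zeta^\Omega$ and put $K=1+\max_\ell\|\zeta^\Omega_\ell\|$. The variables $X_\ell=\chi(\zeta_\ell^\Omega+\gamma_\ell)-\bar\chi(\zeta^\Omega_\ell)$ are centered. They are $O(K)$-sub-Gaussian because $|\chi|\le|y|$. Hence
\[
\E e^{t\sum\beta_\ell X_\ell}\le\prod_\ell\big(\E e^{pt\beta_\ell X_\ell}\big)^{1/p}\le e^{Cpt^2K^2}.
\]
Removing the conditioning, $\|\sum\beta_\ell X_\ell\|_q\lesssim\sqrt{pq}\,\|K\|_q\lap h$. This proves \eqref{eq:average}.

\emph{Step 3: counting.} By Maurey's lemma, $\sum\beta_\ell\bar\chi(\zeta^\Omega_\ell)$ is within $\lap h$ of an average of $\lceil V/h^2\rceil$ functions $\pm|I|^{1/2}\bar\chi(\zeta_\ell^\Omega)$. This average is determined by its signed indices, by $\Omega$, by $\lambda$ and $M^{1/2}$, and by the at most $4S|\Omega|$ coordinates of $v,u$ at the frequencies in $\Omega$. Round all real parameters to precision $\eta^2$, keeping $\lambda\ge\eta$. The error is $\lap\eta d\le h$. The resulting set has log-cardinality $\lap SV/h^2=m/h^2$.

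\emph{Step 4: the convex hull.} Let $\pi_jf$ be the approximation of $f\in\cA$ at scale $2^jh$. It is zero once $4^jh^2\ge V$, which happens for some $j\lesssim L$. The increments $\pi_jf-\pi_{j+1}f$ have norm $\lap2^jh$ and range over a set of log-cardinality $\lap m/(4^jh^2)$. By Maurey's lemma, a convex combination of them is within $\lap h$ of an average of $4^j$ of them. These averages form a set of log-cardinality $\lap m/h^2$. Now sum over $j$.
\end{proof}

The next bound depends on the number of positions only through logarithms.

\begin{proposition}\label{prop:cover}
For every $H\ge1$, the class $\cG$ has an $(H,mJ/H^2)$-cover. Moreover $\|g\|_q\lap\sqrt{mJ}$ for all $g\in\cG$.
\end{proposition}
\begin{proof}
Since $\|\ip\theta x+\E\bar g\|_q\lap1$, it suffices to approximate $\bar g-\E\bar g$. Take the representation \eqref{eq:cost} given by Proposition~\ref{prop:cost}, with $A=L^C\sqrt J$. For $b\in\Z^D$, let $G_b$ be the same sum with each $\beta^e$ restricted to $5Jb+I$, and let $A_b$ be the cost of that sum. Minkowski's inequality gives $\sum_bA_b^2\le A^2$. Also $G_b\in A_b\conv\cA_b$, where $\cA_b$ is the translate of $\cA$ by $5Jb$.

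Divide the input into cells $5Jb+[-2J,3J)^D$. Only $O(d)$ cells matter, and $G_b$ depends only on the cells $b+\{0,1\}^D$. Reveal the cells in a fixed order, and let $\Delta_b$ be the martingale difference operator of cell $b$. Then $\bar g-\E\bar g=\sum_bg_b$, where
\[
g_b=\Delta_b\sum_{b'\in b-\{0,1\}^D}G_{b'},\qquad\sum_b\|g_b\|_2^2\le1.
\]
Let $\nu_b$ be $\|g_b\|_2+\sum_{b'\in b-\{0,1\}^D}A_{b'}/A$, rounded up to a power of two if it is nonzero. Then $\sum\nu_b^2\lesssim1$.

Let $\mathcal S_b(\nu)$ consist of the functions $\Delta_b\sum_{b'\in b-\{0,1\}^D}G'_{b'}$, with $G'_{b'}\in\nu A\conv\cA_{b'}$, whose $L^2$ norm is at most $\nu$. Then $g_b\in\mathcal S_b(\nu_b)$. The operator $\Delta_b$ has norm at most $2$ on $L^q$. Lemma~\ref{lem:atoms} with $h=H/(\nu\sqrt J)$ therefore gives an $(H,mJ\nu^2/H^2)$-cover inside $\mathcal S_b(\nu)$, for $\nu\lesssim1$. The cover is $\{0\}$ if $\nu^2\le H^2/(VJ)$. Replace each $g_b$ by its approximation $\tilde g_b$.

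Only $O(VJ/H^2)$ indices have $\nu_b^2>H^2/(VJ)$, and each such pair $(b,\nu_b)$ has $e^{O(L)}$ possible values. Since $V\le m$ and $\sum\nu_b^2\lesssim1$, the possible sums $\sum\tilde g_b$ form a set of log-cardinality $\lap mJ/H^2$.

The errors $e_b=g_b-\tilde g_b$ are centered, with $\|e_b\|_2\le2\nu_b$ and $\|e_b\|_q\lap H$. Each depends only on cells within distance one of $b$, so they are independent within each residue class of $b$ modulo $3$. There are $O(d)\le e^q$ of them, and Rosenthal's inequality gives $\|\sum e_b\|_q\lap H$. For $H=C\sqrt{mJ}$ all $\tilde g_b$ vanish, which proves the last claim.
\end{proof}

We also need ordinary parameter counting. Let $\mathcal H_K$ consist of the differences of two networks \eqref{eq:model} with at most $K$ nonzero output weights each, together with the analogous differences for the activation $|\cdot|$. The proof of the next lemma is in the appendix.

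\begin{lemma}\label{lem:vc}
The pseudo-dimension of $\mathcal H_K$ is $\lesssim(m+K)L$. For $\epsilon\ge e^{-L}$, the class $\cG$ has an $\epsilon$-net in $L^2$ of log-cardinality $\lap m+r$.
\end{lemma}

\subsection{A crude restricted eigenvalue}

To remove all dependence on the weights, we need a starting point whose error is controlled by $\sigma$. A large loss is acceptable, since only its logarithm enters the final bound. The proof is in the appendix.

\begin{lemma}\label{lem:re}
Let $L^C(mJ+r)\le n_0\le n$. With probability at least $1-e^{-2L}$, every $g\in\cF-\cF$ satisfies $\|g\|_2\le e^{CL^2}\max_{i\le n_0}|g(x^i)|$.
\end{lemma}

\subsection{Putting everything together}

\begin{lemma}\label{lem:tests}
There are $O(L)$ finite sets $\Psi_H$ of functions, indexed by numbers $H$, with the following properties.
\begin{enumerate}
\item Each $\psi\in\Psi_H$ has $\|\psi\|_2\le1$ and $\|\psi\|_\infty\lap H$.
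\item $\Gamma_H:=3L+\log(1+|\Psi_H|)$ satisfies $\Gamma_H\lap m+r$ and $H^2\Gamma_H\lap mJ+r$.
\item Each $g\in\cF-\cF$ has $\E[g\psi]\gap\|g\|_2$ for some $H$ and some $\psi\in\Psi_H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T=2\sup_{\cG}\|g\|_q\lap\sqrt{mJ}$. Then $T^22^{-q}\le e^{-L}$, because $C_0$ is large. Let $H$ range over the powers of two in $[1/2,T]$. By homogeneity it is enough to treat $\|g\|_2=1$. The regions $|g|\le1/2$ and $|g|>T$ each contribute at most $1/4$ to $\E g^2$. So some $H$ has
\[
H^2\Pr(|g|>H)\ge16\epsilon_0,\qquad\epsilon_0=c/L.
\]

For each $H$ we fix a finite set in which every $g\in\cG$ has an approximation $\tilde g$ such that $e=g-\tilde g$ satisfies
\begin{equation}\label{eq:trunc}
\E\big[|e|\,\one\{|e|>H/4\}\big]\le\epsilon_0/H.
\end{equation}
Either $\|e\|_2^2\le\epsilon_0/4$ or $\|e\|_q\le H/8$ implies \eqref{eq:trunc}. Lemma~\ref{lem:vc} provides the first with log-cardinality $\lap m+r$. If $H\ge L^C$, Proposition~\ref{prop:cover} provides the second with log-cardinality $\lap mJ/H^2$. We take the smaller available set, with its points in $\cG$. Since $H^2\lap mJ$, this will give property 2.

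For each $\tilde g$ in the set, let $W=\{|\tilde g|>H/2\}$. If $\Pr(W)\ge8\epsilon_0/H^2$, put $\psi=\sign(\tilde g)\one_W/\sqrt{\Pr(W)}$ into $\Psi_H$. Property 1 is then clear. For $g$ and $H$ as above, \eqref{eq:trunc} gives $\Pr(W)\ge14\epsilon_0/H^2$ and
\[
\E[g\sign(\tilde g)\one_W]\ge H\Pr(W)/4-\epsilon_0/H\ge H\Pr(W)/8.
\]
Hence $\E[g\psi]\gtrsim\sqrt{\epsilon_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On the first half of the data, choose $\hat f_0\in\cF$ whose residual vector has norm within $\sigma$ of the infimum. On these inputs, $|\hat f_0-f|\le2\|\xi\|+\sigma$. By Markov's inequality, $\|\xi\|\le e^{2L}\sigma$ except with probability $e^{-3L}$. Lemma~\ref{lem:re} then gives $\|\hat f_0-f\|_2\le e^{CL^2}\sigma$.

Split the other half into $\lceil CL^2\rceil$ batches of size $n'\gap n$. Suppose earlier data have produced $\hat f\in\cF$ with $\|\hat f-f\|_2\le R$, for a known number $R$. On a fresh batch, and for $\psi\in\Psi_H$, the variable $(Y-\hat f(x))\psi(x)$ has mean $\E[(f-\hat f)\psi]$ and variance $\lap H^2R^2+\sigma^2$.

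From $n'\ge Ct$ observations of variance $v$, the median of means has error at most $C\sqrt{vt/n'}$ with probability $1-e^{-t}$ \cite{lm}. Take $t=\Gamma_H$. Except with probability $O(L)e^{-3L}$, all the resulting estimates $\hat\mu_\psi$ have error at most
\[
\tau=L^C\Big(R\sqrt{\frac{mJ+r}{n}}+\sigma\sqrt{\frac{m+r}{n}}\Big).
\]
Choose $\hat f'$ from a countable dense subset of $\cF$ so that $|\E[(\hat f'-\hat f)\psi]-\hat\mu_\psi|\le2\tau$ for all $\psi$. This is possible because $f$ satisfies the same inequalities with $\tau$. Then $\E[(\hat f'-f)\psi]\le3\tau$ for all $\psi$, so $\|\hat f'-f\|_2\lap\tau$ by Lemma~\ref{lem:tests}. Under the assumed bound on $n$,
\[
\|\hat f'-f\|_2\le R/2+L^C\sigma\sqrt{(m+r)/n}.
\]
Repeating this on each batch reduces the contribution of the initial error below $\sigma/\sqrt n$. The total failure probability is at most $e^{-L}\le\delta$.
\end{proof}

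\section{Proofs of lower bounds}

We start with a lemma on linear models.

\begin{lemma}\label{lem:linear}
Let $u\mapsto g_u$ be linear on a Euclidean space $U$, with $\|g_u\|_2\ge\gamma\|u\|$, and let $\gamma,\lambda>0$ and $p\ge1$. Suppose that with probability at least $0.9$ there is a subspace $U_0$ of dimension at least $p$ on which the form $\sum_ig_u(x^i)^2$ has trace at most $\lambda\dim U_0$. Draw $u\sim\mathcal N(0,\sigma^2I/\lambda)$ and observe $Y^i=g_u(x^i)+\xi_i$. Then every estimator of $g_u$ has $L^2$ error greater than $c\gamma\sigma\sqrt{p/\lambda}$ with probability at least $0.8$.
\end{lemma}
\begin{proof}
Projecting in $L^2$, we may assume that the estimate is $g_{\hat u}$. On the stated event, the min--max principle shows that the form has at least $p/2$ eigenvalues that are at most $2\lambda$. The posterior of $u$ is thus Gaussian, with at least $p/2$ principal variances of size at least $\sigma^2/(3\lambda)$. A Gaussian measure gives the most mass to the ball centered at its mean (Anderson's inequality). So any ball of radius $c\sigma\sqrt{p/\lambda}$ has posterior probability at most $\Pr(\chi^2_{\lceil p/2\rceil}\le3c^2p)\le0.1$.
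\end{proof}

For fixed $w\ne0$ and $a$, we apply the lemma to the \emph{tangent model}
\begin{equation}\label{eq:tangent}
g_u(x)=\sum_\ell a_\ell\one\{\ip{w_\ell}{x}>0\}\ip{u_\ell}{x}.
\end{equation}
Its conclusion is then also a lower bound on $\M_{1/2}(n)$. Indeed, for almost every $x$,
\[
F(x;tw+u,a)-tF(x;w,a)=g_u(x)\quad\text{for all large }t.
\]
The left side is dominated by $\sum|a_\ell\ip{u_\ell}{x}|$, so it also converges in $L^2$. Suppose an estimator for $\cF$ has error at most $\epsilon$ with probability at least $1/2$. Add $tF(x^i;w,a)$ to the labels of the tangent model, run the estimator, and subtract $tF(\cdot;w,a)$. As $t\to\infty$, the result has error at most $\epsilon+o(1)$ with probability at least $1/2-o(1)$ under the prior.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Fixing $w$ to be a coordinate vector gives an $r$-dimensional linear subspace of $\cF$. The tangent model with one nonzero $a_\ell$ has dimension $m$. Give either model its $L^2$ norm, so that $\gamma=1$. The expected trace is $n$ times the dimension, so Lemma~\ref{lem:linear} applies with $U_0=U$ and $\lambda=10n$. If $n$ is below the dimension, take $U_0$ to be the kernel of the form and let $\lambda\to0$. \qed

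\subsection{The wedge construction}

From now on we use only the shifts $\ell=0,1,\dots$ along the first axis. We view a filter as a sequence of $J$ slices in $\R^{m/J}$. Let $1\le k\le J/300$, fix a unit vector $\mathbf e\in\R^{m/J}$, and set
\[
w(j)=\sqrt{\tfrac2{J+1}}\,\sin\Big(\tfrac{\pi(j+1)}{J+1}\Big)\mathbf e\quad(0\le j<J),\qquad a_\ell=(-1)^\ell\binom k\ell\quad(0\le\ell\le k).
\]
All other output weights are zero. The sine profile is the leading eigenvector of a path, so $\|w\|=1$ and $\ip{w}{w_1}=\cos\frac\pi{J+1}$. Write $Z_\ell=\ip{w_\ell}{x}$. Adjacent $Z_\ell$ differ in sign with probability $1/(J+1)$. Therefore the wedge
\[
W=\{Z_0,\dots,Z_k\text{ do not all have the same sign}\}
\]
has probability at most $k/J$.

\begin{lemma}\label{lem:low}
For $0<\vartheta\le1$ there is a space $U$ of filters, orthogonal to $w_0,\dots,w_k$, with $\dim U\ge\frac{m\vartheta}{2\pi}-\frac{3km}J$, such that all $u\in U$ satisfy
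\[
\Big\|\sum_\ell a_\ell u_\ell\Big\|\le\vartheta^k\|u\|,\qquad\|g_u\|_2\ge\frac{\|u\|}{\sqrt{8J}}.
\]
\end{lemma}
\begin{proof}
Consider the real $\R^{m/J}$-valued sequences on $\Z/(J+k)\Z$ whose frequencies lie in $[-\vartheta,\vartheta]$. They form a space of dimension at least $m\vartheta/(2\pi)$. Require the last $k$ slices to vanish and the resulting filter to be orthogonal to $w_0,\dots,w_k$. This imposes at most $3km/J$ constraints. For such $u$, ordinary and cyclic convolution with $a$ agree. The multiplier has modulus $|1-e^{\mathrm i\omega}|^k\le\vartheta^k$, which gives the first inequality.

Let $\pi_j=\Pr(Z_0>0\ge Z_1,\dots,Z_j)$, which is nonincreasing in $j$. By stationarity, $\pi_j=\Pr(Z_0,\dots,Z_{j-1}\le0)-\Pr(Z_0,\dots,Z_j\le0)$. As $Z_0$ and $Z_J$ are independent,
\[
J\pi_k\ge\sum_{j=k}^J\pi_j\ge\frac12\Big(1-\frac kJ\Big)-\frac14\ge\frac18.
\]
On the event defining $\pi_k$ we have $g_u=\ip ux$, and $\ip ux$ is independent of that event. Hence $\|g_u\|_2^2\ge\pi_k\|u\|^2$.
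\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

By part (a) we may assume $n\ge m$, so $k\le J/300$. Apply Lemma~\ref{lem:low} with $\vartheta=300kn/(mJ)$. Then $\dim U\ge40kn/J$. By Markov's inequality, with probability at least $0.9$ both of the following hold:
\begin{itemize}
\item at most $20kn/J$ inputs lie in $W$;
\item the form $\sum_i\ip{\sum_\ell a_\ell u_\ell}{x^i}^2$ has trace at most $20n\vartheta^{2k}\dim U$ on $U$.
\end{itemize}
Let $U_0$ consist of the $u\in U$ with $g_u(x^i)=0$ for all $x^i\in W$. Then $\dim U_0\ge\frac12\dim U$. Outside $W$, we have $g_u=\one\{Z_0>0\}\ip{\sum a_\ell u_\ell}{x}$. So Lemma~\ref{lem:linear} applies with
\[
p=20kn/J,\qquad\lambda=40n\vartheta^{2k},\qquad\gamma=(8J)^{-1/2}.
\]
It gives $\M_{1/2}(n)\ge c\sigma J^{-1}\vartheta^{-k}$. \qed

\subsection{Proof of Theorem~\ref{thm:bounded}}

Adjusting constants, we may take $L=C_0+\log(dB/\sigma)$. Set $k=\lceil3L\rceil$, so that $2^k\ge J^2B/\sigma$. By assumption, $k<r_0$ and $k\le J/300$. Take $U$ from Lemma~\ref{lem:low} with $\vartheta=1$, so that $\dim U\ge m/10$. Its sphere of radius $1/(10J)$ contains $e^{cm}$ points at mutual distance at least $1/(20J)$. For each such point $u$, let $F_u=F(\cdot;w+u,a)$.

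\emph{Separation.} The filters $w+u$ have a common norm in $[1,2]$. After normalization, two of them are at a distance $\rho\in[1/(40J),1/(5J)]$. By the first bound in \eqref{eq:sep}, no signed shift brings them closer. Since $\|a\|\ge2^k/\sqrt{k+1}$, Lemma~\ref{lem:top} gives
\begin{equation}\label{eq:packing}
\|F_u-F_{u'}\|_2\gap2^kJ^{-3/2}\qquad(u\ne u').
\end{equation}

\emph{Size.} Put
\[
R_u=F_u-\one\{Z_0>0\}\sum_\ell a_\ell\ip{w_\ell+u_\ell}{x},\qquad X_u=\max_{0\le\ell\le k}|\ip{w_\ell+u_\ell-w}{x}|.
\]
A neuron contributes to $R_u$ only when its sign differs from that of $Z_0$. Hence $|R_u|\le2^kX_u\one\{|Z_0|\le X_u\}$. Each Gaussian in the definition of $X_u$ has standard deviation at most $4k/J$, so $\Pr(X_u>4k^2/J)\le2(k+1)e^{-k^2/2}$. By the Cauchy--Schwarz inequality, the part of $R_u$ on this event has $L^2$ norm at most $1$. With $W'=\{|Z_0|\le4k^2/J\}$, we obtain
\[
1/J\le\Pr(W')\lap1/J,\qquad\|R_u\one_{(W')^c}\|_2\le1,\qquad\|R_u\|_2\lap2^kJ^{-3/2}.
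\]
The second difference of $w$ has interior slices of norm $O(J^{-5/2})$ and two boundary slices of norm $O(J^{-3/2})$. Thus $\|\sum a_\ell w_\ell\|\lesssim2^kJ^{-3/2}$. Also $\|\sum a_\ell u_\ell\|\le1$. It follows that $\|F_u\|_2\le L^{C_1}2^kJ^{-3/2}$ for a constant $C_1$.

Our family is $\{\lambda F_u\}$, with
\[
\lambda=BL^{-C_1}2^{-k}J^{3/2}\le\sigma/\sqrt J.
\]
Its members have norm at most $B$. By \eqref{eq:packing}, their mutual distances are $\gap B$.

\emph{Information.} Up to a function that does not depend on $u$, the network $\lambda F_u$ equals
\[
G_u=\lambda R_u+\lambda\one\{Z_0>0\}\sum_\ell a_\ell\ip{u_\ell}{x}.
\]
Here $\|G_u\|_2\lap B$ and $\|G_u\one_{(W')^c}\|_2^2\le4\sigma^2/J$. Let $u$ be uniform on the packing. By the capacity bound for the Gaussian channel, the mutual information between $u$ and one sample is at most $\frac12\E_x\log(1+\E_uG_u(x)^2/\sigma^2)$. Apply Jensen's inequality on $W'$, and $\log(1+z)\le z$ elsewhere. The information is at most
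\[
\frac{\Pr(W')}2\log\Big(1+\frac{L^CB^2}{\sigma^2\Pr(W')}\Big)+\frac2J\lap\frac1J.
\]
By Fano's inequality, any guess of $u$ from $n$ samples is wrong with probability at least $1-(nL^C/J+\log2)/(cm)\ge1/2$. An estimate with error below half the minimum distance would identify $u$, so the theorem follows. \qed

\section{Concluding remarks and discussion}

With Gaussian inputs, the scale-free parametric rate extends from linear to ReLU convolutional networks, at the price of $\widetilde\Theta(mJ)$ additional samples. Gaussian inputs satisfy the assumptions of \cite{du}, so no extension under those assumptions can avoid this term. Three questions remain.

\paragraph{Least squares and computation:} Our estimator refines an approximate least-squares fit and is not computationally efficient. We do not know whether least squares alone attains Theorem~\ref{thm:upper}.

\paragraph{Very few positions:} The bounds hold for every $r_0$, but we have shown that they match only for $r_0\ge2+\log J$. For fixed $r_0\ge2$, error $\sigma$ needs at least order $mJ^{1-1/(r_0-1)}$ samples, while our upper bound is $\widetilde O(mJ)$.

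\paragraph{Logarithmic factors:} We have not tried to optimize the logarithms in Theorem~\ref{thm:upper}, and their correct powers are open.

\appendix
\section{Proofs of technical lemmas}

\subsection{Proof of Lemma~\ref{lem:top}}

Take $k$ from \eqref{eq:good} with $K=CJ^2L$ and $C$ large. Write $T_k(\bar g)=\sum_\ell E_\ell$, where
\[
E_\ell=(\alpha_\ell-\alpha'_\ell)w_\ell^{\otimes k}+\alpha'_\ell\big(w_\ell^{\otimes k}-(w'_\ell)^{\otimes k}\big).
\]
Define $e_\ell\ge0$ by $e_\ell^2=(\alpha_\ell-\alpha_\ell')^2+\min\{1,J\rho\}^2(\alpha'_\ell)^2$. It suffices to prove $\|\sum E_\ell\|^2\gtrsim\sum e_\ell^2$.

Let $\gamma=(1-\rho^2/2)^k$. Then $1-\gamma\gtrsim\min\{1,J\rho\}^2$, so
\[
\|E_\ell\|^2=\gamma(\alpha_\ell-\alpha'_\ell)^2+(1-\gamma)\big(\alpha_\ell^2+(\alpha'_\ell)^2\big)\gtrsim e_\ell^2.
\]
For $\ell\ne\ell'$ we claim that $|\ip{E_\ell}{E_{\ell'}}|\lesssim k^2\epsilon\,e_\ell e_{\ell'}$, where $\epsilon=e^{-(k-2)/(72J^2)}$.

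If $\rho\ge1/(12J)$, then $|\alpha_\ell|,|\alpha_\ell'|\lesssim e_\ell$, and the claim follows term by term from \eqref{eq:sep}. Otherwise put $v^\lambda=w+\lambda(w'-w)$ for $\lambda\in[0,1]$. These vectors have norm at most one, and $\dist(v^\lambda_\ell,v^{\lambda'}_{\ell'})\ge1/(3J)-2\rho\ge1/(6J)$. So $|\ip{v^\lambda_\ell}{v^{\lambda'}_{\ell'}}|\le1-1/(72J^2)$. The $k$th power of this inner product, its first derivatives in $\lambda,\lambda'$, and its mixed derivative are bounded by $\epsilon$, $k\rho\epsilon$ and $k^2\rho^2\epsilon$ respectively. Integrating, and using $\rho|\alpha'_\ell|\le e_\ell$, proves the claim.

Each $E_\ell$ is orthogonal to all but $O(V)$ of the others. For large $C$, the number $Vk^2\epsilon$ is smaller than any given constant, so the diagonal terms dominate. \qed

\subsection{Proof of Lemma~\ref{lem:vc}}

We count sign patterns as in \cite{bhlm}. By Warren's theorem, $N$ polynomials of degree at most two in $p$ variables have at most $(CN)^p$ sign patterns. Fix $N$ inputs and thresholds. There are at most $2r^{2K}$ choices of activation and of sets containing the two supports. Given these, the pre-activations have at most $(CKN)^{2m}$ sign patterns. Given those too, the outputs are quadratic in $2(m+K)$ variables. Shattering therefore requires
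\[
2^N\le2r^{2K}(CKN)^{2m}(CN)^{2(m+K)}.
\]
We may assume $K\le r$, and then $N\lesssim(m+K)L$.

Set the auxiliary coordinates to zero in Proposition~\ref{prop:cost}. Each $\beta^e$ has $O(d)$ nonzero entries, so $\cG$ has the envelope $\Phi(x)=L^Cd\|x\|$. A class with pseudo-dimension $p$ and envelope $\Phi$ has an $L^2$ net of radius $t\|\Phi\|_2$ and log-cardinality $O(p\log(e/t))$, for $0<t<1$ \cite[Theorem 2.6.7]{vw}. Apply this to $\cG\subseteq\mathcal H_r$. \qed

\subsection{Proof of Lemma~\ref{lem:re}}

In the form \eqref{eq:normal}, put $\kappa_\ell=\|\alpha_\ell w-\alpha'_\ell w'\|$. The $\ell$th term of $\bar g$ is at most $2\kappa_\ell\|x\|$ in absolute value. This is the triangle inequality if $\alpha_\ell\alpha'_\ell\ge0$. Otherwise it follows from $\kappa_\ell^2\ge\alpha_\ell^2+(\alpha'_\ell)^2$, which holds since $\ip w{w'}\ge0$.

\begin{lemma}\label{lem:slab}
Let $g$ have the form \eqref{eq:normal}, with $w,w'$ aligned as there. Let $\cI=\{\ell:\kappa_\ell>0\}$, and suppose $\kappa_\ell\ge\kappa>0$ on a nonempty set $\cI_0$. Suppose that $\Lambda\ge|\cI_0|$ and that, for every $\ell$,
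\[
\sum_{\ell'\in\cI,\ 0<|\ell'-\ell|<2J}\frac J{|\ell'-\ell|}\le\Lambda.
\]
Then $\Pr(|g|\ge c\kappa/\Lambda)\ge c|\cI_0|/\Lambda$.
\end{lemma}
\begin{proof}
By symmetry between the two filters, and after discarding at most half of $\cI_0$, assume $|\alpha_\ell|\ge|\alpha'_\ell|$ on $\cI_0$. Let $\tau=c_0/\Lambda$ with $c_0$ small, and fix $\ell\in\cI_0$. Write $x=y+tw_\ell$ with $y\perp w_\ell$. Then $\ip{w'_\ell}{x}=t\cos\phi+\zeta\sin\phi$, where $\phi$ is the angle between $w$ and $w'$ and $\zeta=\zeta(y)$ is standard Gaussian. If $\phi=0$, take $\zeta=1$.

Consider a neuron with index $\ell'\in\cI\setminus\{\ell\}$. If $|\ell'-\ell|\ge2J$, it does not depend on $t$. Otherwise, by \eqref{eq:sep}, it changes sign on $|t|\le\tau$ with probability $\lesssim\tau J/|\ell'-\ell|$. So with probability at least $1/2$ over $y$, none of these neurons changes sign and $|\zeta|\ge1/2$. For such $y$ and $|t|\le\tau$,
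\[
g=\text{(affine in $t$)}+\alpha_\ell|t|-\alpha'_\ell|t\cos\phi+\zeta\sin\phi|.
\]

If the last term has no kink in $(-\tau/2,\tau/2)$, then $g$ is affine on $[-\tau/2,0]$ and on $[0,\tau/2]$. The two slopes differ by $2|\alpha_\ell|\ge\kappa$. Otherwise $g$ is affine on $[-\tau,-\tau/2]$ and on $[\tau/2,\tau]$. The two (slope, intercept) pairs then differ by $2(\alpha_\ell-\alpha'_\ell\cos\phi,\,-\alpha'_\ell\zeta\sin\phi)$, whose norm is at least $\kappa$.

In both cases, on some subinterval of length $\tau/2$, the function $g$ is affine with a coefficient vector of norm at least $\kappa/2$. Hence $|g|\ge\kappa\tau/32$ on at least half of that subinterval. The event
\[
\mathcal E_\ell=\{|\ip{w_\ell}{x}|\le\tau,\ |g|\ge\kappa\tau/32\}
\]
thus has probability at least $c_1\tau$, with $c_1$ independent of $c_0$.

For $\ell'\ne\ell$, the bivariate Gaussian density gives $\Pr(\mathcal E_\ell\cap\mathcal E_{\ell'})\lesssim\tau^2/\dist(w_\ell,w_{\ell'})$. The sum over $\ell'\in\cI_0\setminus\{\ell\}$ is $\lesssim\tau^2\Lambda=c_0\tau$. For small $c_0$, Bonferroni's inequality gives $\Pr(\bigcup\mathcal E_\ell)\gtrsim|\cI_0|\tau$.
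\end{proof}

We use the $\epsilon$-net theorem \cite{hw,behw}: in a class of VC dimension $p$, a sample of size $C(p\log(e/\epsilon)+t)/\epsilon$ meets every set of probability at least $\epsilon$, except with probability $e^{-t}$. By Lemma~\ref{lem:vc}, the sets $\{|h|\ge z\}$ with $h\in\mathcal H_K$ and $z>0$ have VC dimension $\lesssim(m+K)L$. So with probability at least $1-e^{-2L}$, all of the following hold:
\begin{enumerate}
\item[(i)] the sample meets each such set with $h\in\mathcal H_r$ and probability at least $c/L$;
\item[(ii)] the sample meets each such set with $h\in\mathcal H_{2V}$ and probability at least $c/J$;
\item[(iii)] $\|x^i\|\le e^{2L}$ for all $i$.
\end{enumerate}

Take $g\ne0$ and scale it so that $\max\{\|\theta\|,\max_\ell\kappa_\ell\}=1$. Then $\|g\|_2\lesssim d^{3/2}$. It remains to find $i$ with $|g(x^i)|\ge e^{-CL^2}$. Put $\eta=e^{-10L}$.

Suppose first that $\|\theta\|\ge\eta^{3L}$. Since $g(x)-g(-x)=2\ip\theta x$, we have $\Pr(|g|\ge\eta^{3L})\ge0.15$, and (i) applies.

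Otherwise let $K_j$ be the number of indices with $\kappa_\ell\ge\eta^j$. Then $1\le K_0\le K_1\le\dots\le2r$, so some $j\le2L$ has $K_{j+1}\le2K_j$.

If $K_j\ge V$, apply Lemma~\ref{lem:slab} with $|\cI_0|=V$, $\kappa=\eta^j$ and $\Lambda=CVL$. This is allowed because $\sum_{0<|t|<2J}J/|t|\lesssim VL$. We get $\Pr(|g|\ge c\eta^j/(VL))\ge c/L$, and (i) applies.

If $K_j<V$, delete the linear part of $g$ and all terms with $\kappa_\ell<\eta^{j+1}$. The remainder $g_0$ lies in $\mathcal H_{2V}$ and has at most $2K_j$ terms. Lemma~\ref{lem:slab} with $|\cI_0|=K_j$ and $\Lambda=2K_jJ$ gives $\Pr(|g_0|\ge c\eta^je^{-2L})\ge c/J$. By (ii), some $x^i$ lies in this set. By (iii), $|g(x^i)-g_0(x^i)|\lesssim d\eta^{j+1}e^{2L}\le\eta^je^{-7L}$. Hence $|g(x^i)|\gtrsim\eta^je^{-2L}$. \qed

\end{document}
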